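# Slack Rescaling for Planar Graph Cuts in Polynomial Time: Exact Score, Approximate Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a binary attractive random field, margin-rescaled inference is one minimum cut. Slack-rescaled inference is harder, because a margin-rescaling oracle only returns labelings on the convex hull of the (score, loss) pairs. We show that on planar graphs the pairs inside the hull can be reached as well. In time $n^{O(1/\epsilon)}$ we compute a list in which every labeling is matched by one with *at least the same score* and with normalized loss within $\epsilon$. The unary potentials and the attractive edge weights are arbitrary, and any fixed number of linear statistics can be matched at once. This gives polynomial-time slack-rescaled inference and training for planar graph cuts, up to an additive $\epsilon$ in the loss. It also gives a planar cut of balance $\frac12\pm\epsilon$ that costs no more than the minimum bisection, which removes the cost error from the scheme of Fox, Klein and Mozes.

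## 1 Introduction

Structural SVMs are trained with one of two convex surrogates, margin rescaling or slack rescaling (Tsochantaridis et al., 2004). Slack rescaling ignores labelings that are already separated by a unit margin, and it often predicts better. Its drawback is that training must maximize the *product* of a score term and the loss. The gap is clearest for graph cuts, the standard model of image segmentation. There, score plus Hamming loss is maximized by a minimum cut (Greig et al., 1989; Taskar et al., 2004), but the product has no such reduction.

Two lines of work address the product. Sarawagi and Gupta (2008) and Choi et al. (2016) call a margin-rescaling oracle with a varying weight $\lambda$ on the loss. Choi et al. prove that this can fail completely. They repair the search by assuming an oracle that also accepts linear constraints, which leaves open how such constraints can be enforced on integral labelings. Bauer et al. (2014) and Bauer and Nakajima (2019) use dynamic programming instead. Their algorithms are exact but exponential in the treewidth, so they do not apply to image grids.

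The same obstacle appears in graph partitioning. With no unary potentials, maximizing the score at a prescribed Hamming loss includes minimum bisection. For planar graphs, Fox et al. (2015) find in polynomial time a cut of balance $\frac12\pm\epsilon$ and cost at most $1+\epsilon$ times the optimum. A guarantee of this form does not suffice for slack rescaling, even if it were extended to unary potentials. The margin violation is a difference of two scores, and a small relative error in one score can change its sign.

We give a deterministic polynomial-time scheme for planar graph cuts that makes no error in the score. The only error is an arbitrarily small additive one in the loss. The method is a local form of the search over $\lambda$. For each $\lambda$ we grow a labeling by small steps and never jump to the global maximizer. Labelings grown this way can be interpolated without losing score, and a fixed-point argument shows that one interpolant has the required loss. Planarity is used to find the small steps, and to break large regions into small ones by clamping $O(1/\epsilon)$ paths. Under the Small Set Expansion Hypothesis, no such scheme exists for 8-connected grids.

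## 2 Problem Formulation

Let $G=(V,E)$ be a simple planar graph with $n\ge2$ vertices. We identify a binary labeling with the set $y\subseteq V$ of vertices labeled 1. A score is *attractive* if
$$f(y)=c_0+\sum_{v\in y}c_v-\sum_{e\text{ cut by }y}\kappa_e,\qquad \kappa_e\ge0 .$$
The coefficients are rational, and the $c_v$ may have either sign. After adding edges of weight zero, we may assume that $G$ is connected. We fix a plane embedding and an arbitrary spanning tree $T$. A single vertex counts as a path of $T$.

For a training example with ground truth $y_i$ and loss $L\ge 0$, we use the notation of Choi et al. (2016):
$$h(y)=1+f(y)-f(y_i),\qquad g(y)=L(y,y_i).$$
Margin rescaling maximizes $h+g$. Slack rescaling maximizes $\Phi(y)=h(y)g(y)$.

Common losses depend on $y$ through a few *linear statistics* $u_j(y)=\sum_{v\in y}u_j(v)$, for $j=1,\dots,d$. Hamming loss needs one statistic, with weights of both signs. The Jaccard loss needs two. We write $u=(u_1,\dots,u_d)$ and treat $d$ as a constant. We say that $y'$ *covers $y$ within $t$* if
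$$f(y')\ge f(y)\quad\text{and}\quad\|u(y')-u(y)\|_\infty\le t .$$

We use three standard properties of attractive scores. First, they are supermodular:
$$f(Y\cup Z)+f(Y\cap Z)\ge f(Y)+f(Z).\tag{1}$$
Second, call two vertex sets *separated* if they are disjoint and no edge joins them. For separated $Z,Z'$ and any $Y$,
$$f(Y\cup Z'\cup Z)-f(Y\cup Z')=f(Y\cup Z)-f(Y).\tag{2}$$
Third, the following are again attractive scores on $G$:

- the augmented score $f_\lambda=f+\lambda\cdot u$;
- the complemented score $\bar f(Z)=f(V\setminus Z)$;
- the clamped scores $Z\mapsto f(Z\cup S)$ and $Z\mapsto f(Z\setminus S)$.

The components of a vertex set are those of the subgraph it induces. Running times omit a polynomial in the bit length of the input, whose degree depends only on $d$.

## 3 Optimization with the $\lambda$-Oracle

Before presenting the algorithm, we explain why the usual methods fail even on grids.

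The $\lambda$-oracle returns a maximizer of $h+\lambda g$. It underlies the searches of Sarawagi and Gupta (2008), Choi et al. (2016) and Choi (2018), and the parametric cut methods of Lim et al. (2010, 2013). Take an $\ell\times\ell$ grid with $\ell$ even, and let $y_i=\emptyset$, $g(y)=|y|/n$, $c_v=-1/n$ and $\kappa_e=1/(4\ell)$. For every $\lambda$ the oracle returns $\emptyset$ or $V$, and both have $\Phi=0$. The left half of the grid has $\Phi=1/8$.

One can also delete edges so that the treewidth becomes small, and then run a dynamic program (Baker, 1994). This changes scores by up to $\epsilon\sum_e\kappa_e$. In the example that quantity is of order $\epsilon\sqrt n$, while $h\le1$ everywhere.

The example does suggest a remedy. The oracle fails because it flips a large region at once. If only small regions could be flipped, the loss would change almost continuously.

## 4 Algorithms

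Our main result is the following.

**Theorem 1.** *Let $f$ be an attractive score on a planar graph, let $u_1,\dots,u_d$ be rational linear statistics, and let $0<\epsilon<1$. A deterministic algorithm running in time $n^{O(1/\epsilon)}$ computes a list of labelings with the following property. For every $y\subseteq V$, the list contains a $y'$ with*
$$f(y')\ge f(y),\qquad |u_j(y')-u_j(y)|\le\epsilon\|u_j\|_1\quad(j=1,\dots,d).$$

Scale each nonzero statistic so that $\|u_j\|_1=n$. Give each vertex the integer *mass* $\mu(v)=\max\{1,\lceil\max_j|u_j(v)|\rceil\}$. The total mass $M=\mu(V)$ is at most $(d+1)n$. The lemmas below hold for any attractive score on $G$, any statistics with $|u_j(v)|\le\mu(v)$, and any size parameter $1\le s\le M$.

### 4.1 Local $\lambda$-search

Let $\mathcal C$ be a family of vertex sets. A *$(\mathcal C,s)$-oracle* receives an attractive score $f$ and does one of two things:

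- it returns a set $Z$, not necessarily in $\mathcal C$, with $\mu(Z)\le s$ and $f(Z)>f(\emptyset)$; or
- it correctly reports that $f(I)\le f(\emptyset)$ for all $I\in\mathcal C$.

Call $Y$ *safe* for $f$ if $f(W\cup Y)\ge f(W)$ for every $W$. This is a form of persistency (Hammer et al., 1984).

**Lemma 1.** *With at most $n$ calls to a $(\mathcal C,s)$-oracle and $n$ minimum cuts, we can compute safe sets $\emptyset=Y_0\subseteq\dots\subseteq Y_n$ such that $\mu(Y_{t+1}\setminus Y_t)\le s$ for all $t$, and $f(Y_n\cup I)\le f(Y_n)$ for all $I\in\mathcal C$.*

*Proof.* Call the oracle on $Z\mapsto f(Y_t\cup Z)$. If it returns no set, let all remaining members of the chain equal $Y_t$. If it returns $Z$, use a minimum cut to find $Z'\subseteq Z\setminus Y_t$ maximizing $f(Y_t\cup Z')$, and put $Y_{t+1}=Y_t\cup Z'$. The set $Z'$ is nonempty, so if the oracle returns a set $n$ times then $Y_n=V$. For $W\supseteq Y_t$, inequality (1) and the choice of $Z'$ give
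$$f(W\cup Z')-f(W)\ge f(Y_t\cup Z')-f(Y_t\cup(W\cap Z'))\ge0 .$$
Since $Y_t$ is safe, so is $Y_{t+1}$. ∎

The *local $\lambda$-search* computes this chain for $f_\lambda$ at every point $\lambda$ of a geometric grid in $\mathbb R^d$. It outputs all unions of at most $d+1$ members of these chains. The next lemma, proved in Appendix A, says that one of the unions can replace the small components of any labeling.

**Lemma 2.** *Given a $(\mathcal C,s)$-oracle, the local $\lambda$-search takes polynomial time and polynomially many oracle calls. Suppose that $y=B\cup I_1\cup\dots\cup I_q$, where these sets are pairwise separated and each $I_j\in\mathcal C$. Then the output contains a set $Y$ such that $B\cup Y$ covers $y$ within $3(d+1)s$.*

The search does not know $B$, and the lemma does not use planarity.

Here is the idea for $d=1$. If $Y$ ends the chain for $\lambda$, then $B\cup Y$ is at least as good as $y$ for $f_\lambda$. The ends $Y,Y'$ for two neighboring values of $\lambda$ may be far apart. However, we can walk from $Y$ up to $Y\cup Y'$ and down to $Y'$ in small steps, and safety keeps every set on the way essentially as good as $y$. We stop when the statistic has the right value. Walking between Lagrangian solutions is familiar from budgeted trees and matchings (Ravi and Goemans, 1996; Berger et al., 2011). Here the endpoints are only locally optimal, which is what makes small steps available.

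### 4.2 An oracle for solid sets

Call $I\subseteq V$ *solid* if $V\setminus I$ is nonempty and connected. Let $\mathcal D_s$ be the family of solid sets of mass at most $s$.

**Lemma 3.** *There is a polynomial-time $(\mathcal D_s,s)$-oracle.*

The proof is in Appendix B. A solid set can be assembled from fragments that meet along paths of $T$, and there are only polynomially many such interfaces. A dynamic program keeps the best fragment for each interface. The assembled fragments may overlap, in which case we return a level set of the overlap count.

Rao (1992) and Park and Phillips (1993) find planar cuts by searching over dual cycles and the weight they enclose. Greedy use of such cuts is central in Garg et al. (1999) and Fox et al. (2015). We assemble the enclosed region itself, which accommodates unary potentials of both signs.

### 4.3 Labelings with few holes

We call the components of $V\setminus y$ the *holes* of $y$. A labeling with few holes can be cut into small solid sets (proof in Appendix C).

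**Lemma 4.** *Suppose $y\ne V$ has at most $k$ holes. Then there is a set $S\subseteq y$, which is a union of at most $k+6M/s$ paths of $T$, such that every component of $y\setminus S$ belongs to $\mathcal D_s$.*

A path of $T$ is determined by its endpoints, so all choices of $S$ can be enumerated.

**Lemma 5.** *In time $n^{O(k+M/s)}$ we can compute a list that covers every labeling with at most $k$ holes within $3(d+1)s$.*

*Proof.* Put $V$ in the list. For each union $S$ of at most $k+6M/s$ paths of $T$, run the local $\lambda$-search with the oracle of Lemma 3, the score $Z\mapsto f(Z\cup S)$ and the statistics $Z\mapsto u(Z\setminus S)$. Add $Y\cup S$ to the list for every output $Y$. For the set $S$ of Lemma 4, Lemma 2 applies to $y\setminus S$ with $B=\emptyset$. ∎

### 4.4 Arbitrary labelings

A general labeling can have many holes, and the holes can contain further regions labeled 1. We deal with this by exchanging the two labels. The complement of a connected set has just one hole, so Lemma 5 yields a stronger oracle. Let $\mathcal A_s$ be the family of *all* sets of mass at most $s$.

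**Lemma 6.** *There is an $(\mathcal A_s,7s)$-oracle running in time $n^{O(M/s)}$.*

*Proof.* Suppose $f(I)>f(\emptyset)$ for some $I\in\mathcal A_s$. By (2), the same holds for a component of $I$, so assume that $I$ is connected. Apply Lemma 5 to $\bar f$, with $k=1$ and the single statistic $\mu$. The list covers $V\setminus I$ within $6s$. Hence the complement $Z$ of some member satisfies $f(Z)\ge f(I)>f(\emptyset)$ and $\mu(Z)\le7s$. The oracle scans the list for such a member. If there is none, no such $I$ exists. ∎

> **Algorithm 1: Path-clamped search**
>
> 1. Set $s=\epsilon n/(24(d+1))$. If $s<1$, output all labelings and stop.
> 2. Run the local $\lambda$-search on $\bar f$ and $u$, with the oracle of Lemma 6.
> 3. For each output $Y$, apply Lemma 5 with $k=\lfloor M/s\rfloor$ to the score $Z\mapsto f(Z\setminus Y)$ and the statistics $Z\mapsto u(Z\setminus Y)$.
> 4. Output $Z\setminus Y$ for every $Y$ and every $Z$ in the corresponding list.

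*Proof of Theorem 1.* If $s<1$, there are only $2^{O(1/\epsilon)}$ labelings. Otherwise fix $y$, and let $B$ be the union of its holes of mass greater than $s$. There are at most $M/s$ of them, and all other holes belong to $\mathcal A_s$.

Apply Lemma 2 to $\bar f$ and $V\setminus y$, with step size $7s$. It shows that step 2 outputs a set $Y$ such that $y_1=(V\setminus B)\setminus Y$ covers $y$ within $21(d+1)s$.

The labeling $V\setminus B$ has at most $M/s$ holes. By Lemma 5, step 3 therefore finds a set $Z$ such that $Z\setminus Y$ covers $y_1$ within $3(d+1)s$. Thus $Z\setminus Y$ covers $y$ within $24(d+1)s=\epsilon n$.

Finally, $M/s\le24(d+1)^2/\epsilon$. Step 2 makes polynomially many oracle calls and has polynomially many outputs, so the total time is $n^{O(1/\epsilon)}$. ∎

### 4.5 Limitation beyond planar graphs

Theorem 1 applies to 4-connected pixel grids and to planar superpixel graphs. Adding the diagonals changes the answer (proof in Appendix D).

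**Theorem 2.** *Assume the Small Set Expansion Hypothesis and $\mathrm P\neq\mathrm{NP}$. On 8-connected grids, no polynomial-time algorithm has the guarantee of Theorem 1, even for $\epsilon=1/5$ and the single statistic $|y|$.*

## 5 Applications

### 5.1 Inference and training

Call a loss *regular* if it takes values in $[0,1]$, vanishes at $y_i$, and is an efficiently computable $K$-Lipschitz function of $u(y)$ in the maximum norm. Here $K$ is a constant and $\|u_j\|_1\le1$. Normalized weighted Hamming losses are regular with $K=1$. The Jaccard loss has $K\le2n/|y_i|$, so it is regular when the object fills a constant fraction of the image.

**Corollary 3.** *For a planar attractive score and a regular loss, we can find in time $n^{O(1/\epsilon)}$ a labeling $\hat y$ with*
$$\Phi(\hat y)\ \ge\ \max_y\ h(y)\,(g(y)-\epsilon)_+ .$$
*In particular, if a most violating labeling $y^*$ has positive loss, then $\Phi(\hat y)\ge(1-\epsilon/g(y^*))\,\Phi(y^*)$.*

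*Proof.* Compute the list of Theorem 1 with accuracy $\epsilon/\max\{K,1\}$, add $y_i$, and return the member with the largest $\Phi$. Then $\Phi(\hat y)\ge0$, which settles every $y$ with $h(y)\le0$. Any other $y$ is matched by a $y'$ with $h(y')\ge h(y)$ and $g(y')\ge(g(y)-\epsilon)_+$. ∎

The same list solves margin-rescaled inference for any regular loss to additive error $\epsilon$. It also maximizes the score under bounds on the loss, violating the bounds by at most $\epsilon$. None of these errors depends on the size of the potentials.

For training, let $f(y)=w^\top\phi(x_i,y)$. Let $\mathcal W\ni0$ be a closed convex set of parameters for which all $m$ examples have planar attractive scores. Assume regular losses and $\|\phi(x_i,y)-\phi(x_i,y_i)\|\le R$. Define
$$J_\epsilon(w)=\frac C2\|w\|^2+\frac1m\sum_i\max_y\,(L(y,y_i)-\epsilon)_+\,(1+f(y)-f(y_i)).$$
Then $J_0$ is the slack-rescaled objective, and $J_\epsilon(w)+\epsilon$ bounds the training loss of $w$.

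**Corollary 4.** *After $Q$ steps of projected SGD with the inference of Corollary 3, the average iterate satisfies*
$$\mathbb E\,J_\epsilon(\bar w)\le\min_{w\in\mathcal W}J_0(w)+\frac{2R^2(1+\ln Q)}{CQ}.$$

The proof is in Appendix E.

### 5.2 Planar bisection

**Corollary 5.** *Let a planar graph have nonnegative edge costs and nonnegative vertex weights of total $W$, and suppose some vertex set has weight $\beta W$. In time $n^{O(1/\epsilon)}$ we can find a set whose weight is within $\epsilon W$ of $\beta W$ and whose cut costs no more than that of any set of weight $\beta W$.*

*Proof.* Let $f$ be minus the cut cost, and let $u$ be the weight. Among the listed sets whose weight is in the required range, return the cheapest. ∎

Theorem 1.3 of Fox et al. (2015) has the same balance guarantee with an extra factor $1+\epsilon$ in the cost.

### 5.3 Modes

Call $y$ an *$\epsilon$-mode* if its score is strictly larger than that of every other labeling within Hamming distance $\epsilon n$. Chen et al. (2013) introduced the computation of such modes as a way to obtain diverse predictions. For these labelings our search makes no error at all (proof in Appendix E).

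**Theorem 6.** *For a planar attractive score, a list containing every $\epsilon$-mode can be computed in time $n^{O(1/\epsilon)}$.*

## 6 Summary

A global $\lambda$-oracle sees only the convex hull of the (score, loss) pairs. On planar graph cuts, a local $\lambda$-search together with a few clamped paths matches every pair in polynomial time, with no loss of score. The result concerns complexity: the exponent is large, and we do not propose the algorithm for practical use. The error in the loss is additive, so it gives a relative approximation of $\Phi$ only when a most violating labeling has loss bounded away from zero. We leave open a polynomial-time scheme with relative error in the loss, and the case of more than two labels.

## Appendix A: Details of the local $\lambda$-search

We prove Lemma 2. Scale $f$ to have integer coefficients, and let $F=\sum_v|c_v|+\sum_e\kappa_e$. Any two scores differ by at most $F$. Put
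$$\theta=(d+1)s+2,\qquad\gamma=\frac1{(d+1)M},\qquad\tau=\frac1{2d\,(\theta+(d+1)M)} .$$
Let $N$ be the least integer with $\Lambda:=\tau(1+\gamma)^N\ge F+1$, and let
$$\Gamma=\{0\}\cup\{\pm\tau(1+\gamma)^j:0\le j\le N\}.$$
For each $a\in\Gamma^d$, the search computes the chain $Y^a_0\subseteq\dots\subseteq Y^a_n$ of Lemma 1 for $f_a$. Both $|\Gamma|$ and the bit length of its elements are polynomial in the input length. For fixed $d$, the number of chains and the number of output unions are therefore polynomial.

**The end of each chain is as good as $y$.** By (2) and Lemma 1,
$$f_a(y\cup Y_n^a)-f_a(B\cup Y_n^a)=\sum_j\big(f_a(Y_n^a\cup I_j)-f_a(Y_n^a)\big)\le0 .$$
Since $Y_n^a$ is safe for $f_a$, it follows that
$$f_a(B\cup Y^a_n)\ge f_a(y).\tag{3}$$

**Interpolation.** Triangulate the cells of the grid $\Gamma^d$ without adding vertices, for instance by the Kuhn triangulation. For $\lambda\in[-\Lambda,\Lambda]^d$, let $\beta_a(\lambda)$ be its barycentric coordinates. They are continuous, and at most $d+1$ of them are nonzero. If $\beta_a(\lambda)>0$, then $a$ and $\lambda$ lie in a common cell, so
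$$\|a-\lambda\|_1\le d\tau+\gamma\|\lambda\|_1.\tag{4}$$
Set $p_a=\beta_a/\max_{a'}\beta_{a'}$. For $r\in[0,1)$, define
$$Y(\lambda,r)=\bigcup_aY^a_{\lfloor np_a(\lambda)+r\rfloor}.$$
Terms with $p_a=0$ are empty, so $Y(\lambda,r)$ is in the output. At least one term has $p_a=1$, and that term is the end of its chain.

We pass from $y$ to $B\cup Y(\lambda,r)$ in at most $d+1$ steps. The first replaces $y$ by $B\cup Y^a_n$ for some $a$ with $p_a=1$. Each later step adds one of the other terms. By (3) and safety, no step decreases $f_a$ for its own $a$. Each step changes each statistic by at most $M$, so it decreases $f_\lambda$ by at most $M\|a-\lambda\|_1$. By (4) and the choice of $\gamma$,
$$f_\lambda(B\cup Y(\lambda,r))\ge f_\lambda(y)-\|\lambda\|_1-d(d+1)M\tau.\tag{5}$$

Define the average drift
$$\Delta(\lambda)=\int_0^1u(B\cup Y(\lambda,r))\,dr-u(y).$$
The index of chain $a$ differs between $\lambda$ and $\lambda'$ only for a set of $r$ of measure at most $n|p_a(\lambda)-p_a(\lambda')|$. Hence $\Delta$ is continuous. For fixed $\lambda$, changing $r$ moves at most $d+1$ indices, each by at most one. Thus for every $r$,
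$$\|u(B\cup Y(\lambda,r))-u(y)-\Delta(\lambda)\|_\infty\le(d+1)s.\tag{6}$$

**The fixed point.** Let $\sigma(\lambda)_j$ be $\lambda_j/\tau$ clipped to $[-1,1]$. Consider the map that sends $\lambda$ to $\lambda-\Delta(\lambda)-\theta\sigma(\lambda)$, clipped coordinatewise to $[-\Lambda,\Lambda]$. By Brouwer's theorem it has a fixed point $\lambda$. The algorithm does not need to find this point. Each of its coordinates satisfies one of the following:

- $|\lambda_j|<\Lambda$ and $\Delta_j=-\theta\sigma_j$;
- $\lambda_j=\Lambda$ and $\Delta_j\le-\theta$;
- $\lambda_j=-\Lambda$ and $\Delta_j\ge\theta$.

In every case,
$$-\lambda_j\Delta_j\ge\theta\lambda_j\sigma_j\ge\theta(|\lambda_j|-\tau).$$
Let $y'=B\cup Y(\lambda,0)$. Combining this with (5) and (6) gives
$$\begin{aligned}f(y')-f(y)&\ge-\lambda\cdot(u(y')-u(y))-\|\lambda\|_1-d(d+1)M\tau\\&\ge(\theta-(d+1)s-1)\|\lambda\|_1-d\tau(\theta+(d+1)M)\\&=\|\lambda\|_1-\tfrac12 .\end{aligned}$$
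The left side is an integer, so $f(y')\ge f(y)$. It is also at most $F$, so $\|\lambda\|_1<\Lambda$. All coordinates are therefore in the first case, and $\|\Delta\|_\infty\le\theta$. By (6),
$$\|u(y')-u(y)\|_\infty\le2(d+1)s+2\le3(d+1)s.\qquad∎$$

## Appendix B: The oracle for solid sets

We prove Lemma 3. Assume $f(\emptyset)=0$.

**Fragments.** A *dart* is a pair $(v,e)$ with $e$ incident to $v$. The embedding orders the darts at each vertex clockwise. Choose one dart $o_v$ at each vertex $v$. A *fragment* is a nonnegative integer vector $\alpha$ indexed by darts. We identify a set of darts with its indicator vector. A fragment has

- *length* $\|\alpha\|_1$;
- *mass* $\sum_v\mu(v)\alpha(o_v)$;
- *type* $(\alpha(v,e)-\alpha(o_v))_{(v,e)}$;
- *score* $\hat f(\alpha)=\sum_vc_v\alpha(o_v)-\sum_{e=vv'}\kappa_e|\alpha(v,e)-\alpha(v',e)|$.

The first three are linear in $\alpha$. The score satisfies
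$$\hat f(\alpha+\alpha')\ge\hat f(\alpha)+\hat f(\alpha'),\tag{7}$$
with equality if no edge has a dart in both supports.

If $\alpha$ has type zero, then $\alpha(v,e)=x_v$ depends only on $v$. In this case $\hat f$ is the Lovász extension (Lovász, 1983):
$$\hat f(\alpha)=\sum_{t\ge1}f(\{v:x_v\ge t\}).$$
Each of these level sets has mass at most that of $\alpha$. So a fragment of type zero, mass at most $s$ and positive score yields a valid answer for the oracle.

**A polynomial family of types.** Take two darts $(v_0,e_0)$ and $(v,e)$. Let $v_0,\dots,v_l=v$ be the path in $T$, with edges $e_j=v_{j-1}v_j$ for $1\le j\le l$, and put $e_{l+1}=e$. At each $v_j$, select the darts from $(v_j,e_j)$ clockwise to $(v_j,e_{j+1})$, inclusive. If these two darts coincide, select only that dart. Let $\Pi$ consist of zero and the types of all such selections. Then $|\Pi|=O(n^2)$, and the set $\Pi-\Pi$ of differences has size $O(n^4)$.

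**Ordering the darts of a solid set.** Let $I$ be nonempty and solid. Contract the connected set $V\setminus I$ to a vertex $z$, deleting loops and keeping parallel edges. The result is a plane graph with the same clockwise orders at the vertices of $I$. The image of $T$ is connected and spanning, so it contains a spanning tree $T'$. Root $T'$ at $z$.

Traverse $T'$ depth first, taking the edges at $z$ in clockwise order. On entering $v\in I$ by the edge $e$, list $(v,e)$ and then the other darts at $v$ in clockwise order. Whenever a listed dart belongs to an edge of $T'$ leading to a child, process that child's subtree before continuing. This lists every dart at $I$ exactly once. Call two listed darts *partners* if they belong to the same edge. The list has two properties.

*(a) No two pairs of partners interleave.* Partners on an edge of $T'$ are consecutive. For the other edges, contract $T'$ to a point. They become loops at a single vertex, and their darts appear around it in the order of the list. Two loops of a plane graph cannot interleave.

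*(b) Every interval of the list has type in $\Pi-\Pi$.* Consider the prefix ending at $(v,e)$. Let $z,v_0,\dots,v_l=v$ be the path in $T'$, and let $e_0$ be its first edge. Then $v_0,\dots,v_l$ is a path of $T$. At these vertices, the prefix contains exactly the selection defined above. At every other vertex it contains all darts or none, which contributes zero to the type. So every prefix has type in $\Pi$, and an interval is a difference of two prefixes.

Call an interval *closed* if it contains the partner of each of its darts that has one. By (a), a closed interval with at least two darts has one of two forms. If its first and last darts are partners, it consists of this pair and a closed interior, possibly empty. Otherwise it splits into two nonempty closed intervals: cut after the partner of the first dart, or after the first dart if it has no partner. In both forms, (7) holds with equality.

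**The dynamic program.** The table is indexed by a length at most $2|E|$, an integer mass at most $s$, and a type in $\Pi-\Pi$. We fill it in order of increasing length. Each entry stores a highest-scoring fragment with the given index among the following, if there is one:

- the zero vector and the single darts;
- sums of two stored fragments of smaller length;
- a stored fragment plus the two darts of one edge.

This takes polynomial time and does not depend on $I$.

Let $I\in\mathcal D_s$ be nonempty. We claim that for each closed interval of its list, the entry with the same index has at least the same score. Intervals with at most one dart are candidates themselves. For a longer interval, decompose it as above, and replace each closed subinterval by its table entry. These entries exist by (b) and induction. The sum has the same index by linearity, and at least the same score by (7). This proves the claim.

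The whole list is closed, and it has type zero, mass $\mu(I)$ and score $f(I)$. So if some $I\in\mathcal D_s$ has $f(I)>0$, some entry of type zero has positive score. The oracle returns a positive level set of such an entry if one exists. Otherwise it reports that no member of $\mathcal D_s$ has positive score. ∎

## Appendix C: Cutting along tree paths

We prove Lemma 4. We use the fundamental-cycle separator of Lipton and Tarjan (1979, proof of Lemma 2). In a planar graph with nonnegative vertex weights and a rooted spanning tree, there are two tree paths from the root whose removal leaves components of at most $2/3$ of the total weight.

Start with $S=\emptyset$, and write $O=(V\setminus y)\cup S$ throughout. While $O$ is disconnected, take a shortest path of $T$ joining two of its components. The interior of this path avoids $O$. Add the interior to $S$. After at most $k-1$ steps, $O$ is connected.

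Whenever $O$ is connected, each component $I$ of $V\setminus O$ is solid, because all other components of $V\setminus O$ are adjacent to $O$.

Suppose such a component has $\mu(I)>s$. Contract $V\setminus I$ to a vertex $z$ of weight zero, and choose $T'$ as in Appendix B. Apply the separator with the weights $\mu$. With $z$ removed, its two paths are paths of $T$ inside $I$, or empty. Add them to $S$. Each nonempty path starts at a neighbor of $O$, so $O$ stays connected. The remaining components inside $I$ have mass at most $\frac23\mu(I)$. Repeat until all components have mass at most $s$.

Among the components that were split, those with mass in $(s(3/2)^j,\,s(3/2)^{j+1}]$ are pairwise disjoint. The number of splits is therefore at most $\sum_{j\ge0}(M/s)(2/3)^j=3M/s$, and each adds at most two paths. ∎

## Appendix D: Proof of the limitation beyond planar graphs

We use the following result of Manurangsi (2018). Assume the Small Set Expansion Hypothesis, and fix $\delta>0$. Given a bipartite graph with sides $A,A'$ of size $\nu$, it is NP-hard to distinguish the case that it contains $K_{(1/2-\delta)\nu,(1/2-\delta)\nu}$ from the case that it contains no $K_{\delta\nu,\delta\nu}$.

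Take $\delta=0.01$ and $k=\lceil0.49\nu\rceil$. On the binary variables $A\cup A'$, define
$$f(y)=\sum_{a\in A}y_a-(\nu+1)\sum_{(a,a')\in A\times A'\text{ not an edge}}y_a(1-y_{a'}).$$
This score is attractive, since $2y_a(1-y_{a'})=|y_a-y_{a'}|+y_a-y_{a'}$. We have $f(y)\ge k$ exactly when $y\cap A$ and $A'\setminus y$ form a biclique and $|y\cap A|\ge k$.

In the first case, some labeling of score $k$ has exactly half of its variables equal to 1. In the second case, every labeling of score at least $k$ has $|A'\setminus y|<0.01\nu$. More than a $0.74$ fraction of its variables then equal 1. A list with the guarantee of Theorem 1 for $\epsilon=1/5$ distinguishes the two cases.

It remains to place the instance on an 8-connected grid. Use $2\nu$ rows and $\binom{2\nu}2+1$ columns. Represent each variable by a wire with one pixel in every column. Between consecutive columns, two wires in adjacent rows swap along the diagonals, and the others go straight. Choose the swaps to reverse the order of the wires, so that every two wires are adjacent in some column.

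Give the edges along the wires weight $\nu+1$. Put each unary term of $f$ on one pixel of its wire, and each pairwise term on an edge between the two wires. All other edges have weight zero. A labeling that is not constant on some wire has negative score. The wires partition the grid and have equal size, so the remaining labelings keep their scores and their fractions of ones. ∎

## Appendix E: Training and modes

**Proof of Corollary 4.** Start from $w_1=0$. At step $t$, draw a uniform example $i$ and compute $\hat y$ at $w_t$. Take a projected gradient step of size $1/(Ct)$ on
$$\ell_t(w)=\tfrac C2\|w\|^2+L(\hat y,y_i)\big(1+w^\top(\phi(x_i,\hat y)-\phi(x_i,y_i))\big).$$
By induction $\|w_t\|\le R/C$, so the gradients have norm at most $2R$. For $C$-strongly convex functions with gradients of norm at most $D$, this method has regret at most $D^2(1+\ln Q)/(2C)$ (Hazan et al., 2007, Theorem 1). Corollary 3 gives $\mathbb E\,\ell_t(w_t)\ge\mathbb E\,J_\epsilon(w_t)$. For every fixed $w$ we have $\mathbb E\,\ell_t(w)\le J_0(w)$. Averaging over $t$ and using the convexity of $J_\epsilon$ proves the claim. ∎

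**Proof of Theorem 6.** Take $\mu\equiv1$ and $s=\epsilon n/7$. If $s<1$, list all labelings. Otherwise compute the chain of Lemma 1 for $\bar f$ with the oracle of Lemma 6, and let $Y=Y_n$.

Let $y$ be an $\epsilon$-mode and $\bar y=V\setminus y$. If $Y_t\subseteq\bar y$, then $\bar y\cup Y_{t+1}$ is within distance $7s$ of $\bar y$. By safety its value under $\bar f$ is no smaller, so it equals $\bar y$. Hence $Y\subseteq\bar y$.

Let $I$ be a hole of $y$ of size at most $s$. By (2) and Lemma 1, removing $I\setminus Y$ from $\bar y$ does not decrease $\bar f$. Hence $I\subseteq Y$. It follows that $y=(V\setminus B)\setminus Y$, where $B$ is the union of the at most $n/s$ larger holes. If $B=\emptyset$, then $y=V\setminus Y$, and we put this labeling in the list.

Otherwise let $S$ be the set of Lemma 4 for $V\setminus B$. Put $\rho(Z)=(Z\cup S)\setminus Y$ and $P=(V\setminus B)\setminus S$, so that $\rho(P)=y$. Compute the chain $Y'_t$ of Lemma 1 for $f\circ\rho$ with the oracle of Lemma 3. As before, safety and the mode property give $\rho(P\cup Y'_t)=y$ for all $t$.

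Let $I$ be a component of $P$. By (2) and Lemma 1, removing $I\setminus Y'_n$ from $P\cup Y'_n$ does not decrease $f\circ\rho$. It changes at most $s$ labels, so it changes none. Therefore $I\subseteq Y'_n\cup Y$, and $y=\rho(Y'_n)$. We list this one labeling for each of the $n^{O(1/\epsilon)}$ choices of $S$. ∎
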